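# Strong nonlinear detectability of generic plants with a number of sensors independent of the state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong nonlinear detectability characterizes the discrete-time systems whose current state can be estimated robustly in spite of unknown inputs. We ask how many sensors this property requires when the sensors may be designed. We consider plants with $n$ states and $m$ known inputs in compact sets, and $q\ge1$ unknown inputs that enter injectively, properly and with full rank. For a $C^1$-open and dense set of such plants, $4q+2m+2$ polynomial sensors give strong nonlinear detectability with exponential rate and linear gains, however large $n$ is. This count is optimal up to a factor of two: for $n\ge 4q+m+2$, there is an open set of plants for which no $2q+m+1$ continuous sensors admit an unknown input state estimator. An example shows that an exceptional plant can need $n$ sensors, and that on an open set of plants linear sensors must measure the full state.

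## I. Introduction

Guo, Moreno and Streif [1] introduced strong nonlinear detectability and showed that it is equivalent to the existence of a robust unknown input state estimator (UISE). Their output map is given. A designer meets an earlier question: how many quantities must be measured to obtain this property?

For $x_{k+1}=Ax_k+Bw_k$, $y_k=Cx_k$, the property amounts to stable zero dynamics and $\operatorname{rank}CB=\operatorname{rank}B$ [2], [1, Lemma 8]. With $q$ unknown inputs, generic matrices meet both conditions using $q+1$ sensors, cf. [3]. For a nonlinear plant, the rank condition becomes far more demanding. A UISE may not wait for later measurements, so the sensors must distinguish any two successors $f(x,u,w)$ and $f(x,u,\tilde w)$ of the same state. These pairs depend on $n+m+2q$ parameters. A general position argument therefore asks for more sensors than there are states.

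Classical nonlinear sensor counts rest on general position. One generic sensor observes a generic autonomous system [4]–[6], and more outputs than inputs generically suffice in discrete time when the inputs are known [7]. Closest to our question is [8], where three outputs generically identify one unknown function in a continuous-time system. Local observability with unknown inputs and given outputs is characterized in [9]. None of these results provides the delay-free separation above. To our knowledge, no bound independent of $n$ has been available for it.

Our contributions, for the class of plants in Assumption 2, are as follows.

- For an open and dense set of plants, $4q+2m+2$ designed polynomial sensors give strong nonlinear detectability.
- If $n\ge4q+m+2$, an open set of plants needs at least $2q+m+2$ sensors, however they are designed. Thus, with one unknown input and no control, six sensors generically suffice and three do not.
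- Genericity of the plant cannot be dropped, and the design of the sensors cannot be replaced by a generic choice.

The construction starts from fictitious measurements of the unknown inputs and replaces them, one at a time, by functions of the state. This scheme is borrowed from the removal of singularities of Gromov and Eliashberg [10]. Each replacement uses a duality argument in the spirit of Sullivan [11], and the dimension counts follow the method of [6].

Section II fixes the setting. Section III constructs the sensors, Section IV proves the lower bound, Section V gives the example, and Section VI concludes. The dimension counts are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector of $\mathbb R^q$, and $f_x,f_w$ are partial Jacobians. For two trajectories we write $\delta x_k=x_k-\tilde x_k$, and similarly for other signals. We set $\delta h_k=h(x_k)-h(\tilde x_k)$ and
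$$\kappa:=2q+m.$$

## II. Problem setup

Consider
$$x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k)+v_k, \tag{1}$$
with state $x_k\in\mathbb X\subset\mathbb R^n$, known input $u_k\in\mathbb U\subset\mathbb R^m$, unknown input $w_k\in\mathbb R^q$ and bounded noise $v_k\in\mathbb R^p$. The sets $\mathbb X$ and $\mathbb U$ are compact with nonempty interior, $m\ge0$ and $1\le q\le n$. We call $f$ the *plant* and the $p$ components of $h$ the *sensors*.

**Definition 1** ([1, Def. 4]). System (1) is *strongly nonlinearly detectable* if there are $\alpha\in\mathcal K_\infty$, $\alpha_0\in\mathcal{KL}$ and summable $\alpha_v,\alpha_y\in\mathcal{KL}$ such that
$$\alpha(\|\delta x_k\|)\le\alpha_0(\|\delta x_0\|,k)+\sum_{i=0}^k\big(\alpha_v(\|\delta v_{k-i}\|,i)+\alpha_y(\|\delta y_{k-i}\|,i)\big) \tag{2}$$
for all $k\ge0$ and all pairs of trajectories in $\mathbb X$ with the same known input.

Write $b=(x,u)$, and let $\Gamma_f$ be the set of $(b,w)\in\mathbb X\times\mathbb U\times\mathbb R^q$ with $f(b,w)\in\mathbb X$. The following is a nonlinear version of $\operatorname{rank}B=q$.

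**Assumption 2.** The map $f:\mathbb R^{n+m+q}\to\mathbb R^n$ is $C^1$, and:

1. $\min_{b\in\mathbb X\times\mathbb U}\|f(b,w)\|\to\infty$ as $\|w\|\to\infty$;
2. for $(b,w),(b,\tilde w)\in\Gamma_f$, the matrix $f_w(b,w)$ has rank $q$, and $f(b,w)=f(b,\tilde w)$ implies $w=\tilde w$.

Let $\mathcal F$ be the set of these plants, with the topology of uniform convergence of $f$ and $Df$. By item 1, $\Gamma_f$ is compact, so the state constraint implicitly bounds the unknown input. Moreover, $\Gamma_{\hat f}$ lies in any prescribed neighborhood of $\Gamma_f$ when $\hat f$ is close to $f$.

Our negative results use the following observation.

**Lemma 3.** *Suppose $f(\mathbb X\times\mathbb U\times\{0\})\subset\mathbb X$. If $(b,w),(b,\tilde w)\in\Gamma_f$ have distinct images under $f$ on which $h$ agrees, then (1) is not strongly nonlinearly detectable and has no UISE.*

*Proof.* Continue both transitions with zero unknown input, common known input and common noise. Then (2) fails at $k=1$. A UISE computes $\hat x_1$ from data up to time $1$, and is exact when given the true initial state and noise [1, Def. 3]. These data agree for the two trajectories, whereas $x_1\neq\tilde x_1$. ∎

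## III. Sensor design for generic plants

**Theorem 4.** *There is an open and dense set $\mathcal G\subset\mathcal F$ with the following property. For each $f\in\mathcal G$ there are a polynomial map $h:\mathbb R^n\to\mathbb R^{2\kappa+2}$ and constants $C\ge1$, $\lambda\in(0,1)$ such that*
$$\|\delta x_k\|\le C\lambda^k\|\delta x_0\|+C\sum_{i=0}^k\lambda^i\|\delta h_{k-i}\| \tag{3}$$
*for all pairs of finite or infinite trajectories in $\mathbb X$ with the same known input. The same $h,C,\lambda$ serve all plants in a neighborhood of $f$.*

Since $\delta h_k=\delta y_k-\delta v_k$, inequality (3) implies (2). A robust UISE then exists by [1, Theorem 7].

### A. Chords and ties

Let $K\subset\mathbb R^{n+m+q}$ be compact. A *chord* is a tuple $c=(b,w,\tilde w,e)$ with
$$(b,w),(b,\tilde w)\in K,\qquad \|e\|=1,\qquad \tilde w-w=\|\tilde w-w\|e.$$
It has *base* $b$, *starts* at $f(b,w)$ and *ends* at $f(b,\tilde w)$. It is *secant* if $w\ne\tilde w$, and *tangent* otherwise. The chords form a compact set $\mathcal C$.

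For a $C^1$ map $F(b,w)$, define the continuous function
$$\partial F(c):=\int_0^1F_w\big(b,w+t(\tilde w-w)\big)e\,dt.$$
It equals $(F(b,\tilde w)-F(b,w))/\|\tilde w-w\|$ on secant chords and $F_w(b,w)e$ on tangent chords. It changes sign when $c$ is reversed to $(b,\tilde w,w,-e)$. We call $\partial f(c)$ the *velocity* of $c$.

For $f\in\mathcal F$, compactness gives a finite union $K$ of small closed balls such that
$$\Gamma_f\subset\operatorname{int}K,\qquad \partial f\ne0\ \text{ on }\mathcal C. \tag{4}$$
Both conditions persist for nearby maps, so $\mathcal F$ is open among all $C^1$ maps. Our main task is to achieve $\partial(h\circ f)\neq0$ on $\mathcal C$, the analogue of $\operatorname{rank}CB=q$.

We say that a property holds for *generic* $(f,h)$ if the following is true for every sufficiently large $d$. For almost every polynomial map $f$ of degree at most $d$, and every $d'\ge d$, the property holds for almost every polynomial map $h$ of degree at most $d'$.

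Set $p'=2\kappa+1$ and fix $K$ and $A\in\mathbb R^{p'\times q}$. For $h':\mathbb R^n\to\mathbb R^{p'}$, let
$$G(b,w):=h'(f(b,w))+Aw. \tag{5}$$
A *tie* is a chord with $\partial G=0$. Ties cannot in general be avoided by perturbation, but they are sparse in the following sense.

**Lemma 5.** *For generic $(f,h')$, if $\partial f\ne0$ on $\mathcal C$, then:*

*(a) In the graph on $\mathbb R^n$ whose edges are the secant ties, every component has at most $n+1$ vertices.*

*(b) If $\ell\ge2$ secant ties form a cycle through $\ell$ distinct points, they all have the same base.*

*(c) Tangent ties at a common point with pairwise distinct bases have linearly independent velocities.*

*(d) No smooth curve satisfies $\dot z(t)=\sum_{i=1}^\ell\lambda_i(t)\,\partial f(c_i(t))$ on an open interval, where $\ell\ge1$, the $\lambda_i$ are smooth and positive, and the $c_i(t)$ are smoothly varying tangent ties at $z(t)$ with distinct bases.*

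The zero dynamics are handled by the next lemma. Both lemmas are proved in the Appendix.

**Lemma 6.** *Let $p=2\kappa+2$ and $N=n^2$. For generic $(f,h)$:*

*(i) Two trajectories with $\delta h_k=0$ for $0\le k\le N$ have $\delta x_k=0$ for some $k\le N$.*

*(ii) Along any trajectory, a solution of $\xi_{k+1}=f_x\xi_k+f_w\omega_k$ with $Dh(x_k)\xi_k=0$ for $0\le k\le N$ has $\xi_k=0$ for some $k\le N$.*

### B. Breaking all ties with one sensor

We use the following standard facts on semialgebraic sets [12].

- Sets defined from them by first-order formulas are semialgebraic.
- Closures, and images under semialgebraic maps with finite fibers, preserve dimension.
- A semialgebraic set of dimension $\nu$ is a smooth $\nu$-manifold off a relatively closed semialgebraic subset of smaller dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth off a parameter set of smaller dimension.

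The next proposition is the central step. A function of $(b,w)$ that breaks all ties can be replaced by a function of the successor state alone.

**Proposition 7.** *Let $K$ be semialgebraic, and let $f,h'$ be polynomial maps satisfying $\partial f\neq0$ on $\mathcal C$ and (a)–(d). Suppose a scalar polynomial $g(b,w)$ has $\partial g\ne0$ on all ties. Then some polynomial $\varphi:\mathbb R^n\to\mathbb R$ has $\partial(\varphi\circ f)\ne0$ on all ties.*

*Proof.* Let $\Sigma$ be the compact semialgebraic set of ties with $\partial g>0$. We may assume it is nonempty. It has two properties.

First, its secant chords form no directed cycle. By (b), a shortest one would have a single base $b$. Each of its vertices determines its input $w$, since $\partial f\neq0$, so $g(b,\cdot)$ would increase strictly around a cycle.

Second, its tangent chords at any point $z$ have linearly independent velocities. Indeed, $b$ and $z$ determine $w$. The functional $g_w(b,w)$ is injective on $\ker G_w(b,w)$, so the condition $\partial g>0$ determines $e$. Distinct chords thus have distinct bases, and (c) applies.

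By reversal of chords and $C^1$ polynomial approximation, it suffices to find a smooth $\varphi$ with $\partial(\varphi\circ f)>0$ on $\Sigma$. Suppose there is none. Then these functions form a linear subspace of $C(\Sigma)$ that misses the open cone of positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\Sigma$ with
$$\int\partial(\varphi\circ f)\,d\mu=0\quad\text{for all smooth }\varphi. \tag{6}$$
Let $Z$ be the set of starting and end points of chords in $\operatorname{supp}\mu$. Let $Z_0\subset Z$ be the set of points carrying a tangent chord of $\operatorname{supp}\mu$.

*Step 1: Every point of $Z$ is joined to $Z_0$ by secant ties.* Some chord of $\operatorname{supp}\mu$ starts at each $z\in Z$. Otherwise, by compactness, none starts in some neighborhood of $z$. Take $\varphi\ge0$ supported there, with $\varphi(z)>0$. The integrand in (6) is then nonnegative on $\operatorname{supp}\mu$ and positive on a chord ending at $z$, a contradiction.

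If $z\notin Z_0$, the chord starting at $z$ is secant, and we follow it. By (a) and the absence of directed cycles, this process reaches $Z_0$. In particular, $Z_0\neq\emptyset$.

*Step 2: A manifold carrying $Z$.* Let $\nu$ be the least dimension of a semialgebraic set containing $Z_0$. Take such a set of dimension $\nu$ and add all graph components that meet it. By (a), lying in a common component is a semialgebraic relation with finite classes, so the dimension remains $\nu$. The closure $M$ of the enlarged set contains $Z$ by Step 1.

Let $M^\circ$ be a relatively open semialgebraic subset of $M$ that is a smooth $\nu$-manifold, with $\dim(M\setminus M^\circ)<\nu$. By minimality, $Z_0\cap M^\circ$ lies in no semialgebraic set of dimension less than $\nu$.

*Step 3: Tangency.* Let $z\in Z_0\cap M^\circ$. We claim that some convex combination of the velocities of tangent chords of $\Sigma$ at $z$ lies in $T_zM^\circ$.

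Pick a tangent chord $c\in\operatorname{supp}\mu$ at $z$. If $c$ is a limit of secant chords of $\operatorname{supp}\mu$, then $\partial f(c)\in T_zM^\circ$, because both ends of those chords eventually lie in $M^\circ$.

Otherwise, the tangent chords in each neighborhood of $c$ have positive measure. Let $P$ be a local submersion whose zero set is $M$ near $z$. Let $\chi\ge0$ be a bump function of small support with $\chi(z)>0$. The map $\chi P$ vanishes on $Z$, so secant chords contribute nothing when its components are inserted in (6). Hence
$$\int_{\text{tangent chords}}\chi\,DP\;\partial f\,d\mu=0,$$
where $\chi$ and $DP$ are evaluated at the location of the chord. Normalize $\chi\,d\mu$ to a probability measure on the tangent chords, and shrink the support of $\chi$ to $z$. A weak limit is a probability measure on the tangent chords of $\Sigma$ at $z$ whose mean velocity lies in $\ker DP(z)$. This proves the claim.

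*Step 4: Contradiction.* The points of $M^\circ$ with the property in Step 3 form a semialgebraic set, of dimension $\nu$ by Step 2. On a nonempty open subset of $M^\circ$, we can therefore select a fixed number of distinct tangent chords $c_i(z)\in\Sigma$ at $z$ and weights $\lambda_i(z)>0$, all smooth in $z$, with
$$\sum_i\lambda_i(z)\,\partial f(c_i(z))\in T_zM^\circ.$$
This vector is nonzero by linear independence, which excludes $\nu=0$. For $\nu\ge1$, an integral curve of this vector field contradicts (d). ∎

### C. Proof of Theorem 4

It suffices to find, arbitrarily close to any $f^0\in\mathcal F$, a plant with a neighborhood on which (3) holds for fixed $h,C,\lambda$. The union of these open neighborhoods is then $\mathcal G$.

*Step 1: The plant.* Choose $K$ as in (4) for $f^0$. Approximate $f^0$ in $C^1$ on a large ball by a polynomial map. Take this map outside the exceptional null sets of Lemma 6, and of Lemma 5 for the $q$ matrices $A$ arising below. A cutoff gives a plant $f$ that is close to $f^0$, equals this polynomial near $K$, and satisfies (4). All transitions within $\mathbb X$ are governed by the polynomial.

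*Step 2: The sensors.* Let $p=2\kappa+2$. For $0\le j\le q$, define
$$\gamma^j(w):=(0,\dots,0,w_{j+1},\dots,w_q,0,\dots,0)\in\mathbb R^p,$$
with $w_i$ in position $i$. We show by induction that some polynomial map $h$ satisfies
$$\partial(h\circ f+\gamma^j)\ne0\quad\text{on }\mathcal C. \tag{7}$$
For $j=0$, take $h=0$.

Suppose (7) holds for $j-1$. Let $g=h_j\circ f+w_j$, and let $G$ consist of the other $p'$ components of $h\circ f+\gamma^{j-1}$. Then $G$ has the form (5). Since (7) is an open condition, we may perturb $h$ so that (a)–(d) hold as well. By (7), $\partial g\ne0$ on all ties. Replacing $h_j$ by the polynomial from Proposition 7 gives (7) for $j$.

For $j=q$ we obtain $\partial(h\circ f)\ne0$ on $\mathcal C$. A last small perturbation of $h$ preserves this and ensures the conclusions of Lemma 6.

*Step 3: A one-step bound.* There is $\rho>0$ such that, for all $\hat f$ near $f$, the set $K$ contains the $\rho$-neighborhood of $\Gamma_{\hat f}$ and $\|\partial(h\circ\hat f)\|\ge\rho$ on $\mathcal C$. We claim that, with $L$ independent of $\hat f$,
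$$\|\delta w_k\|+\|\delta x_{k+1}\|\le L\big(\|\delta x_k\|+\|\delta h_{k+1}\|\big). \tag{8}$$
If $\|\delta x_k\|\ge\rho$, this follows from boundedness. Otherwise $(x_k,u_k,\tilde w_k)\in K$, and
$$\rho\|\delta w_k\|\le\|h(\hat f(x_k,u_k,w_k))-h(\hat f(x_k,u_k,\tilde w_k))\|.$$
Lipschitz continuity of $h$ and $\hat f$ on bounded sets now gives (8).

*Step 4: Contraction.* Put $\eta=\sum_{k=0}^N\|\delta h_k\|$. We claim that for some $L_1$ and all $\hat f$ near $f$,
$$\|\delta x_N\|\le\tfrac12\|\delta x_0\|+L_1\eta. \tag{9}$$
Otherwise there are plants converging to $f$ and pairs of trajectories violating (9) with $L_1\to\infty$. By (8), all $\delta x_k$ and $\delta w_k$ are $O(\|\delta x_0\|+\eta)$. Hence $\delta x_0\neq0$ eventually, and $\eta=o(\|\delta x_0\|)$.

Along a subsequence, the trajectories converge to trajectories of $f$, and $(\delta x_k,\delta w_k)/\|\delta x_0\|\to(\xi_k,\omega_k)$. We have $\|\xi_N\|\ge\frac12$, and (8) gives $\|\xi_{k+1}\|\le L\|\xi_k\|$. So no $\xi_k$ vanishes. If $\lim\|\delta x_0\|>0$, the limit trajectories contradict Lemma 6(i). If this limit is zero, $(\xi_k,\omega_k)$ contradicts Lemma 6(ii).

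Finally, use (8) for the first $k\bmod N$ steps and (9) on the remaining blocks. This yields (3) with $\lambda=2^{-1/N}$. ∎

**Remark 8.** The bound (3) also permits moving horizon estimation in the style of [1]. Fix $T$ with $2C\lambda^T<1$, put $T_k=\min(k,T)$, and let $\hat x_0$ be the prior. Given output and noise estimates $\bar y,\bar v$, minimize
$$C\lambda^{T_k}\|\hat x_{k-T_k|k}-\hat x_{k-T_k}\|+C\sum_{i=0}^{T_k}\lambda^i\|h(\hat x_{k-i|k})+\bar v_{k-i}-\bar y_{k-i}\|$$
over trajectories in $\mathbb X$, and set $\hat x_k=\hat x_{k|k}$. By (3) and optimality, the error is at most twice the cost of the true trajectory. It thus contracts by the factor $2C\lambda^T$ per horizon, up to terms linear in the data errors.

## IV. A lower bound for arbitrary sensors

The linear count $q+1$ does not carry over to generic nonlinear plants. The obstruction comes from pairs of states that have two different common predecessors.

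**Theorem 9.** *Let $n\ge4q+m+2$. There is a nonempty open subset of $\mathcal F$ on which no continuous $h$ with $p\le\kappa+1$ makes (1) strongly nonlinearly detectable or admits a UISE.*

*Proof. Step 1: The plant.* After affine changes of coordinates, $\mathbb X$ contains the ball of radius $2$ about $0$, and $\mathbb U$ lies in the unit ball with $0$ in its interior. Split $x=(a,\zeta)$ with $a=(a_0,a')\in\mathbb R\times\mathbb R^\kappa$, so that $\zeta$ has at least $2q+1$ entries. With $w=(w_1,w')$ and $t\in\mathbb R^\kappa=\mathbb R^q\times\mathbb R^q\times\mathbb R^m$, define
$$\Lambda(a)t:=(\langle a',t\rangle,\,t),\qquad \iota(w):=(w_1^2-1,\;w_1^3-w_1,\;w',\;w_1w').$$
The map $\iota$ is a proper immersion into $\mathbb R^{2q}$ whose only double point is $\iota(\pm e_1)=0$.

Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $\|w\|\le\frac12$. Define $f^\varepsilon$ by
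$$\begin{aligned}
a^+&=\chi(w+e_1)\big[a+\Lambda(a)(w+e_1,0,0)\big]\\
&\quad+\chi(w-e_1)\big[-\tfrac12(3-\|a\|^2)a+\Lambda(a)(0,w-e_1,u)\big],\\
\zeta^+&=\big(\iota(w),\,(1-\|a\|^2)w_1,\,0\big)+\varepsilon\chi(w+e_1)\zeta.
\end{aligned}$$
For $\varepsilon=0$, the successors under $\pm e_1$ differ in $\zeta^+$ if $\|a\|\ne1$. They differ in $a^+$ if $\|a\|=1$, because then $\|\Lambda(a)(0,0,u)\|\le\sqrt2<2$. So this plant lies in $\mathcal F$. Membership in $\mathcal F$ is open and depends only on the values over $\mathbb X\times\mathbb U$. We can therefore fix $\varepsilon>0$ with $f^\varepsilon\in\mathcal F$.

The input $w=0$ sends every state to one interior point of $\mathbb X$. Hence Lemma 3 is available for all plants near $f^\varepsilon$.

*Step 2: A transversal family of pairs.* For $c=(x,u,w,\tilde w)$, write $z(c)=f(x,u,w)$ and $\tilde z(c)=f(x,u,\tilde w)$. For $\|a\|\le1$, let $c_0(a)=((a,0),0,-e_1,e_1)$. When $f=f^\varepsilon$, the points $z(c_0(a))$ and $\tilde z(c_0(a))$ are distinct and interior to $\mathbb X$. For a unit vector $a=\theta$ they are $(\theta,0)$ and $(-\theta,0)$. Thus
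$$\Xi_f(c,\hat c):=\big(z(c)-\tilde z(\hat c),\;z(\hat c)-\tilde z(c)\big)$$
vanishes at $(c_0(\theta),c_0(-\theta))$.

Its derivative there is onto. Variations of $\zeta$ and $\hat\zeta$ span the $\zeta$-parts of both components and leave the $a$-parts fixed. Let $(\alpha,\beta)$ annihilate the image of the derivative of the $a$-parts, and put $\Pi=I-\theta\theta^\top$.

Varying $a$ and $\hat a$ gives $\alpha+\Pi\beta=0$ and $\Pi\alpha+\beta=0$. Hence $\beta=-\alpha$ and $\alpha\perp\theta$. Varying the inputs then gives
$$\Lambda(\pm\theta)^\top\alpha=\alpha'\pm\alpha_0\theta'=0.$$
So $\alpha'=0$ and $\alpha_0\theta'=0$. Also $\alpha_0\theta_0=0$, since $\alpha\perp\theta$. Therefore $\alpha=\beta=0$.

*Step 3: Persistence.* Let $R(\theta)$ be the Moore–Penrose right inverse of this derivative. For $f$ near $f^\varepsilon$, the contraction principle gives a unique small solution $\eta(\theta)$, continuous in $\theta$, of
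$$\Xi_f\big((c_0(\theta),c_0(-\theta))+R(\theta)\eta\big)=0.$$
Exchanging the arguments of $\Xi_f$ exchanges its components, and both exchanges are isometries. By uniqueness, the resulting zero has the form $(c(\theta),c(-\theta))$, with $c$ continuous and uniformly close to $c_0$. Extend $c$ to the unit ball by
$$c(r\theta)=c_0(r\theta)+r\big(c(\theta)-c_0(\theta)\big),\qquad 0\le r\le1.$$
For $f$ close enough to $f^\varepsilon$, each $c(a)$ still describes two admissible transitions with distinct successors.

The map $a\mapsto h(z(c(a)))-h(\tilde z(c(a)))$ is continuous on the unit ball of $\mathbb R^{\kappa+1}$ and odd on its boundary. For $p\le\kappa+1$, every such map has a zero by the Borsuk–Ulam theorem [13]. Lemma 3 completes the proof. ∎

## V. Example

We illustrate the scope of Theorem 4 on a plant whose input direction rotates with the state. Let $n\ge2$, let $\mathbb X$ contain the ball of radius $2$ about $0$, and let $x'$ denote the first $n-1$ entries of $x$. The inverse stereographic projection
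$$\theta(x)=\frac{(2x',\,1-\|x'\|^2)}{1+\|x'\|^2}$$
maps $\{(x',0):\|x'\|\le\sqrt3\}$ homeomorphically onto the spherical cap $\{\theta_n\ge-\frac12\}$. Let $B(x)$ have as columns $\theta(x)$ and its first $q-1$ normalized partial derivatives. These columns are orthonormal, so
$$f_*(x,u,w):=B(x)w$$
belongs to $\mathcal F$.

**Proposition 10.** *Let $f\in\mathcal F$ satisfy $\sup\|f-f_*\|\le\varepsilon$, where $0<\varepsilon<\frac14$.*

*(i) For $f=f_*$, no continuous $h$ with $p<n$ admits a UISE.*

*(ii) No UISE exists for $f$ with $h(x)=H(x+r(x))$, where $H$ is a matrix of rank less than $n$ and $r$ is continuous with $\sup\|r\|\le\frac14$.*

*(iii) If $p<n$, the map $h$ is $L_h$-Lipschitz on $\mathbb X$, and (3) holds, then $CL_h\ge(1-\varepsilon)/\varepsilon$.*

*Proof.* Fix $u\in\mathbb U$. For $\theta$ in the cap, let $z_\pm(\theta)$ be the successors of the corresponding state under $w=\pm e_1$. Then $\|z_\pm\mp\theta\|\le\varepsilon$, and the input $w=0$ keeps the state in $\mathbb X$.

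If $p<n$, the Borsuk–Ulam theorem gives a unit vector with $h(\theta)=h(-\theta)$. Changing its sign if necessary, we may take it in the cap. Lemma 3 proves (i). Inequality (3) at $k=1$ gives $2-2\varepsilon\le2CL_h\varepsilon$, which is (iii).

For (ii), write $h(z_+)-h(z_-)=2H\Delta(\theta)$, where
$$\Delta=\tfrac12\big(z_++r(z_+)-z_--r(z_-)\big),\qquad \|\Delta(\theta)-\theta\|<\tfrac12.$$
Choose a unit vector $\xi\in\ker H$ with $\xi_n\ge0$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. The unit vectors within angle $\pi/6$ of $\xi$ lie in the cap. The map $\Pi$ sends them homeomorphically onto the ball of radius $\frac12$ in $\xi^\perp$. By Brouwer's theorem, $\Pi\Delta(\theta)=0$ for one of them. Then $h(z_+)=h(z_-)$, and Lemma 3 applies. ∎

For instance, take $q=1$, $m=0$ and $n=1000$. The plant $f_*$ needs $1000$ sensors, and every nearby plant needs $1000$ linear sensors. Yet six polynomial sensors suffice on an open and dense subset of these nearby plants. By (ii), with $H$ of full row rank, the successful output maps are not dense, so they cannot be obtained by slightly perturbing an arbitrary one. By (iii), their conditioning deteriorates as the plant approaches $f_*$.

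## VI. Conclusions

For generic plants satisfying Assumption 2 on compact domains, the number of designed sensors needed for strong nonlinear detectability is bounded in terms of the inputs alone. For $n\ge4q+m+2$, the least number that serves an open and dense set of plants lies between $2q+m+2$ and $4q+2m+2$. Its exact value remains open, even for one unknown input and no control, where it is four, five or six. The construction gives no upper bound on the degree of the sensors or on the gain in (3). Quantifying the trade-off between these and the number of sensors is a natural next step.

## Appendix

Consider a smooth system of equations in finitely many unknowns, depending on the coefficients of some polynomials. Its *excess* is the number of unknowns minus the number of equations. A solution is *regular* if the derivative of the equations with respect to the coefficients is onto there.

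**Lemma 11** (Parametric transversality). *For almost all coefficients, the regular solutions form a manifold whose dimension is the excess. If the excess is negative, there are none.*

*Proof.* The regular solutions form a manifold in the joint space of unknowns and coefficients. Apply Sard's theorem to its projection onto the coefficients. ∎

Below, each forbidden configuration gives a regular solution of one of countably many systems of negative excess. Fubini's theorem then gives genericity in the sense of Section III. To check regularity, we use that polynomials of large degree take arbitrary jets of bounded order at a bounded number of distinct points.

**Proof of Lemma 5.**

*(a), (b).* Consider a connected configuration of $\ell$ secant ties with $n_z$ distinct vertices and $n_b\le\ell$ distinct bases. Join each base to the two vertices of each of its ties. This gives a connected simple bipartite graph with $n_e\le2\ell$ edges. Each edge $(b,z)$ carries a unique input $w$, since $\partial f\neq0$.

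Take the vertices, bases and inputs as unknowns. Impose $f(b,w)=z$ for every edge, and impose
$$h'(\tilde z)-h'(z)+A(\tilde w-w)=0$$
for $n_z-1$ ties forming a spanning tree. The points $(b,w)$ are distinct, and differences along a tree can be prescribed freely, so the solution is regular. The excess is at most
$$n(n_z+n_b-n_e)+\kappa\ell-p'(n_z-1). \tag{10}$$

Connectedness gives $n_e\ge n_z+n_b-1$. For a tree of $\ell=n+1$ ties, (10) is thus at most $n-(p'-\kappa)(n+1)<0$. This proves (a).

In a cycle as in (b), we have $n_z=\ell\le n+1$. If the bases are not all equal, some vertex lies between two different bases. The associated closed walk in the bipartite graph then traverses some edge exactly once. The graph is therefore not a tree, and $n_e\ge n_z+n_b$. Now (10) is at most
$$\kappa\ell-p'(\ell-1)=-1-(\ell-2)(\kappa+1)<0. \tag{11}$$
This proves (b).

*(c).* A minimal dependent family has size $2\le\ell\le n+1$. Rescale the $e_i$ by nonzero factors so that the vectors $\xi_i=f_w(b_i,w_i)e_i$ sum to zero. The unknowns $z,b_i,w_i,e_i$ number $n+\ell(n+\kappa)$ and satisfy
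$$f(b_i,w_i)=z\ \ (i\le\ell),\qquad \sum_i\xi_i=0,\qquad Dh'(z)\xi_i+Ae_i=0\ \ (i<\ell).$$
Variations of $f$ span the first two groups, since the bases are distinct. Variations of $h'$ affect only the third group and span it, since $\xi_1,\dots,\xi_{\ell-1}$ are independent. The solution is regular, with excess (11).

*(d).* For almost every $f$, all fibers of $f$ have dimension at most $m+q$. Indeed, by Lemma 11, the tuples of $n+1$ distinct points with a common image form a manifold of dimension $n+(n+1)(m+q)$. A larger fiber would supply a set of such tuples of dimension at least $(n+1)(m+q+1)$, which is too large.

Fix such an $f$. Partition its domain into finitely many smooth semialgebraic submanifolds on which $f$ has constant rank [12]. Locally on each of them, $(f,\pi)$ is an embedding for some linear map $\pi$ into $\mathbb R^{m+q}$. Hence countably many relatively open pieces cover these submanifolds, and on each piece $(f,\pi)$ has a smooth left inverse $S$ defined on an open set.

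Suppose a curve as in (d) exists. The submanifolds are locally closed and finite in number, so on some subinterval each $(b_i(t),w_i(t))$ stays in one piece. Shift time so that this subinterval contains $0$, and absorb $\lambda_i$ into $e_i$. With $\vartheta_i=\pi_i(b_i,w_i)$, we get
$$\dot z=\sum_{i=1}^\ell\xi_i,\qquad \xi_i=f_w\big(S_i(z,\vartheta_i)\big)e_i. \tag{12}$$
The $\xi_i$ are independent by (c).

Take as unknowns $z(0)$ and the Taylor coefficients of $\vartheta_i,e_i$ at $0$ up to order $n$. By (12), they smoothly determine those of $z$ and $\xi_i$. Impose that $Dh'(z)\xi_i+Ae_i$ has vanishing Taylor coefficients up to order $n$, for each $i$. The excess is
$$n+(n+1)\ell(\kappa-p')<0.$$

It remains to check regularity with respect to $h'$. Choose local coordinates $(t,\tau_2,\dots,\tau_n)$ in which the curve is the $t$-axis and $\xi_i=\partial/\partial\tau_i$ along it for $2\le i\le\ell$. Given any smooth functions $a_i(t)$, the function
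$$\varphi=\int_0^t\sum_{i=1}^\ell a_i(s)\,ds+\sum_{i=2}^\ell\tau_ia_i(t)$$
satisfies $D\varphi(z(t))\xi_i(t)=a_i(t)$ for all $i$. Its Taylor polynomial of degree $n+1$ at $z(0)$, in the original coordinates, does so up to order $n$. Using such polynomials as variations of the components of $h'$ proves regularity. ∎

**Proof of Lemma 6.**

*(i).* Suppose $x_k\ne\tilde x_k$ for all $k\le N$, and let $n_z$ distinct states occur. The graph with edges $\{x_k,\tilde x_k\}$ has no isolated vertex. A spanning forest therefore gives at least $n_z/2$ independent vector equations $h(z)=h(\tilde z)$.

All but $n_0\le2$ of the states are reached from one of these states. For each such state $z^+$, choose one equation $f(z,u,w)=z^+$, with its own unknowns $(u,w)$. The arguments of $f$ are distinct because their images are. With the states as further unknowns, we obtain a regular solution with excess at most
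$$nn_0+(m+q-p/2)n_z\le nn_0-2n_z.$$
Generically, then, $n_z\le n$, so some pair $(x_k,\tilde x_k)$ occurs twice. Repeat the count on the segment between the two occurrences. There $n_0=0$, and the excess is negative.

*(ii).* Suppose all $\xi_k\ne0$. Regard $x_k$ and $\xi_k$ as functions of $f$ and of the unknowns $x_0$, $\xi_0$ and $(u_j,w_j,\omega_j)_{j<k}$. Call $k$ *fresh* if
$$\xi_k\notin\operatorname{span}\{\xi_j: j<k,\ x_j=x_k\}.$$
The numbers $D\varphi(x_k)\xi_k$ at fresh indices can be prescribed freely by a polynomial $\varphi$ that vanishes at all the states. If all $k\le N$ are fresh, the equations $Dh(x_k)\xi_k=0$ therefore have a regular solution, with excess $2n+N\kappa-(N+1)p<0$.

Otherwise, let $J\ge1$ be the first index that is not fresh. Since $\xi_J\neq0$, there is a first $i\le J$ with $x_i=x_{i'}$ for some $i'<i$. With $J$ extra scalar unknowns $a_k$, impose
$$x_i=x_{i'},\qquad \xi_J=\sum_{k<J}a_k\xi_k,\qquad Dh(x_k)\xi_k=0\ \ (k<J).$$
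The excess is $J(\kappa+1-p)<0$. For regularity, let $\eta\in\mathbb R^n$ and consider three kinds of variations.

- Varying $h$ affects only the third group of equations and spans it.
- Vary $f$ by $\varphi(x)\eta$, where $\varphi$ vanishes at all the states, $D\varphi(x_k)\xi_k=0$ for $k<J-1$, and $D\varphi(x_{J-1})\xi_{J-1}=1$. This moves $\xi_J$ by $\eta$ and fixes all states and all earlier $\xi_k$.
- The states $x_0,\dots,x_{i-1}$ are distinct. Vary $f$ by $\varphi(x)\eta$, where $\varphi(x_{i-1})=1$ and $\varphi$ vanishes at the earlier states. This moves $x_i$ by $\eta$ and fixes $x_{i'}$.

On these variations the derivative is block triangular with surjective diagonal blocks, so the solution is regular. ∎
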